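\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\td}{\tilde{\delta}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On a simple proof of the convergence estimate for the adaptive
proximal method for variational inequalities and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For monotone equilibrium problems there is an adaptive version of
A.~S.~Nemirovski's Mirror Prox method, due to F.~S.~Stonyakin, in which the
errors of the model and of the auxiliary problems do not accumulate. This note
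gives a simpler proof of its convergence estimate, with the same assumptions
and constants. From each auxiliary objective we subtract the Bregman
divergence centred at the computed solution. Two convex functions remain, and
the estimate follows because a convex function lies above its tangents. No
auxiliary lemma, subdifferential calculus or three-point identity is needed. A
planar example shows that the error term is exact and that none of the three
conditions used at an iteration can be omitted.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) give a common language for convex optimization,
saddle point problems and equilibria in games (see, e.g., \cite{FP}). Among the
basic methods for solving them are the extragradient method of
G.~M.~Korpelevich \cite{Kor} and its non-Euclidean form, the Mirror Prox method
of A.~S.~Nemirovski \cite{Nem}. The inexact oracle of O.~Devolder, F.~Glineur
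and Yu.~E.~Nesterov \cite{DGN} and the universal gradient methods of
Yu.~E.~Nesterov \cite{Nes} led to versions of Mirror Prox that tolerate errors
and choose their own step size \cite{GMP}.

F.~S.~Stonyakin \cite{Sto} carried this approach over to \emph{abstract
equilibrium problems}. Given a convex compact set $Q\subset\mathbb{R}^n$ and a
function $\psi\colon Q\times Q\to\mathbb{R}$, one looks for $x_*\in Q$ with
$\psi(x,x_*)\ge0$ for all $x\in Q$. If $\psi$ is monotone, such a point also
solves the dual problem
\begin{equation}\label{dual}
\psi(x_*,x)\le0\quad\forall x\in Q.
\end{equation}

\begin{example}
Let $g\colon Q\to\mathbb{R}^n$ be monotone and $h\colon Q\to\mathbb{R}$ convex.
For $\psi(x,y)=\langle g(y),x-y\rangle+h(x)-h(y)$, problem \eqref{dual} is a
\emph{mixed} VI in weak form. For $h=0$ it is the usual weak VI.
\end{example}

The main theorem of \cite{Sto} (Theorem~2.1 of the arXiv version) says that the
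adaptive method solves \eqref{dual} with accuracy $\varepsilon+2\td+\delta$.
Here $\delta$ is the error of the model and $\td$ is the error of the auxiliary
problems. The proof in \cite{Sto} adds two instances of the \emph{prox
inequality} of G.~Chen and M.~Teboulle \cite{CT} (see also P.~Tseng \cite{Tse})
to the acceptance test of the method. So do the proof in \cite{Model} and the
shortest related proof known to us, that of M.~B.~Cohen, A.~Sidford and K.~Tian
\cite[Proposition~1]{CST}, which treats ordinary VIs with exact steps of
constant size. The inexact prox inequality needed in \cite{Sto} is proved in
\cite[Lemma~3.2]{Rel}. One splits a subgradient of the auxiliary objective by
the sum rule, applies the subgradient inequality to one part, and converts the
other part into three divergences by the three-point identity.

These proofs are already short, and ours starts from the same three facts about
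an iteration. The simplification is that the objective is never split, so
nothing has to be converted back into divergences.

The note contains the following.

-- A self-contained proof of the main theorem of \cite{Sto} that uses neither
the sum rule nor the three-point identity (Theorem~\ref{main}).
Remark~\ref{credit} describes what it owes to earlier work.

-- An example showing that the term $2\td+\delta$ cannot be reduced and that
all three facts are necessary (Remark~\ref{sharp}).

-- For completeness, a derivation of the estimate of \cite{Sto} for saddle
point problems (Theorem~\ref{saddle}).

\section{Analysis of the adaptive proximal method for equilibrium problems}

Let $d$ be a convex prox-function, differentiable at every point of $Q$, and
let
\[
V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge0
\]
be its \emph{Bregman divergence}. Differentiability of $d$ at $y$ means
precisely that $V(x,y)=o(\|x-y\|)$ as $x\to y$. The \textbf{assumptions} of
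\cite{Sto} on $\psi$ are that, for some $L>0$, $\delta\ge0$ and all
$x,y,z\in Q$:
\begin{enumerate}
\item[(i)] $\psi(\cdot,y)$ is convex;
\item[(ii)] $\psi(x,x)=0$;
\item[(iii)] (\emph{monotonicity}) $\psi(x,y)+\psi(y,x)\le0$;
\item[(iv)] (\emph{smoothness})
$\psi(x,y)\le\psi(x,z)+\psi(z,y)+LV(x,z)+LV(z,y)+\delta$.
\end{enumerate}

The difference quotients of a convex function $\varphi\colon Q\to\mathbb{R}$
are monotone, so for $p,u\in Q$
\begin{equation}\label{tangent}
\varphi(u)-\varphi(p)\ge\varphi'(p;u-p):=
\lim_{t\downarrow0}\frac{\varphi(p+t(u-p))-\varphi(p)}{t}.
\end{equation}
For $\td\ge0$ we call $p\in Q$ a \emph{$\td$-solution} for $\varphi$ if
\begin{equation}\label{inexact}
\varphi'(p;u-p)\ge-\td\quad\forall u\in Q.
\end{equation}
The requirement in \cite{Sto} is that some subgradient $s$ of $\varphi$ at $p$
satisfy $\langle s,u-p\rangle\ge-\td$ for all $u\in Q$. This implies
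\eqref{inexact}, since every quotient in \eqref{tangent} is at least
$\langle s,u-p\rangle$.

\begin{algo}[\cite{Sto}]\label{alg}
Fix $\varepsilon>0$, $0<L^0\le2L$ and $x^0\in\arg\min_Q d$. Iteration
$k=0,1,\ldots$ is as follows.
\begin{enumerate}
\item Put $z:=x^k$ and $M:=L^k/2$.
\item Compute
\begin{align}
&\text{a $\td$-solution $y$ for }\ \psi(\cdot,z)+MV(\cdot,z),\label{first}\\
&\text{a $\td$-solution $w$ for }\ \psi(\cdot,y)+MV(\cdot,z).\label{second}
\end{align}
\item Check the inequality
\begin{equation}\label{test}
\psi(w,z)\le\psi(y,z)+\psi(w,y)+MV(y,z)+MV(w,y)+\delta.
\end{equation}
If it fails, double $M$ and return to step~2.
\item Put $y^{k+1}:=y$, $x^{k+1}:=w$, $L^{k+1}:=M$ and $N:=k+1$.
\item Stop if
\begin{equation}\label{stop}
S_N:=\sum_{j=0}^{N-1}\frac1{L^{j+1}}\ge\frac{\max_{x\in Q}V(x,x^0)}{\varepsilon}.
\end{equation}
\end{enumerate}
\end{algo}

The arXiv version of \cite{Sto} prints $V(y,y)=0$ in place of $V(w,y)$ in
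\eqref{test}. This is a misprint; compare (iv) and \cite{Model}. A step that
passes the printed test also passes \eqref{test}, so the proof below covers
both readings.

\begin{theorem}[\cite{Sto}]\label{main}
After $N\ge1$ iterations of Algorithm~\ref{alg}, put
$\tilde y:=\frac1{S_N}\sum_{k=0}^{N-1}y^{k+1}/L^{k+1}$. Then for every $x\in Q$
\begin{equation}\label{estimate}
\psi(\tilde y,x)\le-\frac1{S_N}\sum_{k=0}^{N-1}\frac{\psi(x,y^{k+1})}{L^{k+1}}
\le\frac{V(x,x^0)}{S_N}+2\td+\delta.
\end{equation}
When the method stops, the right-hand side is at most $\varepsilon+2\td+\delta$.
\end{theorem}

\begin{proof}
Let $z,y,w,M$ be the values accepted at iteration $k$. From each of the
objectives \eqref{first} and \eqref{second} subtract $M$ times the divergence
centred at its computed solution:
\begin{align*}
A(u)&:=\psi(u,z)+MV(u,z)-MV(u,y),\\
B(u)&:=\psi(u,y)+MV(u,z)-MV(u,w).
\end{align*}
The terms $d(u)$ cancel, leaving $\psi$ plus an affine function, so $A$ and $B$
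are convex. The subtracted terms have zero derivative at $y$ and at $w$
respectively, so $y$ is still a $\td$-solution for $A$, and $w$ for $B$. By
\eqref{tangent}, $A(w)-A(y)\ge-\td$ and $B(x)-B(w)\ge-\td$. The test
\eqref{test}, with $MV(w,z)$ added to both sides, reads
$A(w)-A(y)\le B(w)+\delta$. Hence
\begin{equation}\label{chain}
B(x)\ \ge\ B(w)-\td\ \ge\ A(w)-A(y)-\td-\delta\ \ge\ -2\td-\delta.
\end{equation}
Divide by $M=L^{k+1}$ and sum over $k$:
\[
\sum_{k=0}^{N-1}\frac{\psi(x,y^{k+1})}{L^{k+1}}+V(x,x^0)-V(x,x^N)
\ge-(2\td+\delta)S_N.
\]
Since $V(x,x^N)\ge0$, this gives the right inequality in \eqref{estimate}. The
left one follows from the convexity of $\psi(\cdot,x)$ and from
$\psi(y^{k+1},x)\le-\psi(x,y^{k+1})$. The last claim follows from \eqref{stop}.
\end{proof}

\begin{remark}
The method does stop. By (iv), the test \eqref{test} holds whenever $M\ge L$,
so only values $M<L$ are doubled. Thus each iteration is finite and, by
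induction, $L^k\le2L$ for all $k$. Therefore $S_N\ge N/(2L)$, and \eqref{stop}
holds as soon as $N\ge2L\max_{x\in Q}V(x,x^0)/\varepsilon$. This is the only
use of (iv). We have not used (ii), the solvability of the problem, or the
strong convexity of $d$ assumed in \cite{Sto}. That strong convexity can be
dropped was already noted in \cite{Model}.
\end{remark}

\begin{remark}\label{credit}
Written out in full, the two outer inequalities in \eqref{chain} are the two
instances of the prox inequality used in \cite{Sto}. Here they are obtained
directly from the definition \eqref{inexact}. The individual devices are
known. Subtracting a multiple of $d$ while keeping convexity is the idea behind
relative smoothness and relative strong convexity \cite{BBT,LFN}. Working with
one-sided derivatives along segments in place of a sum rule is classical
\cite[Chapter~II]{ET}. For ordinary VIs, the inequality $B(w)\ge0$ is the
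condition that ends the inner loop in \cite{Nem}. What we add is the
arrangement of the whole argument around $A$ and $B$, in which the acceptance
test becomes a comparison of these two functions.
\end{remark}

\begin{remark}\label{sharp}
The proof uses each of \eqref{first}, \eqref{second} and \eqref{test} once per
iteration. To see that none can be omitted, give them separate tolerances
$a,b,c\ge0$ in place of $\td,\td,\delta$. Let $Q\subset\mathbb{R}^2$ be the
triangle with vertices $0,e_1,e_2$, let $d=\frac12\|\cdot\|_2^2$, and put
\[
\psi(u,v)=\langle g(v),u-v\rangle,\qquad
g(v)=\begin{pmatrix}a-1\\0\end{pmatrix}+Kv,\qquad
K=\begin{pmatrix}1+c&2+2c+b\\-b&1+c\end{pmatrix}.
\]
Assumptions (i) and (ii) are clear, and (iii) holds because
$\langle Kv,v\rangle=(1+c)(v_1+v_2)^2\ge0$. Assumption (iv) holds with
$L=\|K\|_2\ge1$ and any $\delta\ge0$, because
\[
\psi(x,y)-\psi(x,z)-\psi(z,y)=\langle K(y-z),x-z\rangle\le LV(x,z)+LV(z,y).
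\]
The values of $g$ at the vertices are
\[
g(0)=(a-1,\,0),\qquad g(e_1)=(a+c,\,-b),\qquad g(e_2)=(a+b+2c+1,\,1+c).
\]

Start from $x^0=0$ and $L^0=1$. For $z=0$ and $M\in\{\frac12,1\}$, the points
$y=e_1$ and $w=0$ are admissible in step~2. Indeed, for $u\in Q$ the
derivatives in \eqref{inexact} are, respectively,
\[
-(a-1+M)(1-u_1)\ge-a\qquad\text{and}\qquad(a+c)u_1-bu_2\ge-b.
\]
The test \eqref{test} becomes $0\le(a-1)-(a+c)+M+c=M-1$, so it rejects
$M=\frac12$ and accepts $M=1$. Thus $x^{k+1}=0$, $y^{k+1}=e_1$, $L^{k+1}=1$ for
all $k$ is a possible run of the method. For this run $\tilde y=e_1$, and at
$x=e_2$
\[
\psi(\tilde y,x)=-\frac1{S_N}\sum_{k=0}^{N-1}\frac{\psi(x,y^{k+1})}{L^{k+1}}
=a+b+c,\qquad\frac{V(x,x^0)}{S_N}=\frac1{2N}.
\]
Taking $a=b=\td$, $c=\delta$ and $\varepsilon\to0$, so that $N\to\infty$, we
see that the term $2\td+\delta$ in \eqref{estimate} cannot be reduced. If one
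of the three conditions is omitted, its tolerance may be taken arbitrarily
large while the other two conditions still hold, and \eqref{estimate} fails.
\end{remark}

\section{On saddle point problems with a $(\delta,L)$-model}

Let $Q=Q_1\times Q_2$ with $Q_1,Q_2$ convex and compact, and let $f(u,v)$ be
convex in $u\in Q_1$ and concave in $v\in Q_2$. We write $x=(u_x,v_x)$ for
points of $Q$.

\begin{definition}[\cite{Sto}]
A function $\psi$ satisfying {\rm(i)--(iv)} is a $(\delta,L)$-model of the
saddle point problem for $f$ if
\begin{equation}\label{model}
f(u_y,v_x)-f(u_x,v_y)\le-\psi(x,y)\quad\forall x,y\in Q.
\end{equation}
\end{definition}

\begin{theorem}[\cite{Sto}]\label{saddle}
Apply Algorithm~\ref{alg} to such a model. When it stops, the point
$\tilde y=(\tilde u,\tilde v)$ satisfies
\[
\sup_{v\in Q_2}f(\tilde u,v)-\inf_{u\in Q_1}f(u,\tilde v)
\le\varepsilon+2\td+\delta.
\]
\end{theorem}

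\begin{proof}
Fix $x=(u,v)\in Q$. The left-hand side of \eqref{model} is convex in $y$.
Hence $f(\tilde u,v)-f(u,\tilde v)$ is at most the middle term of
\eqref{estimate}, and so at most $\varepsilon+2\td+\delta$. Take the supremum
over $x$.
\end{proof}

\section{Conclusion}

The analysis of one iteration of the adaptive proximal method reduces to the
chain \eqref{chain}. Its outer links are the tangent inequality for two convex
functions, and its middle link is the acceptance test. Summation gives the full
estimate of \cite{Sto} for equilibrium problems, and with it the estimates for
mixed VIs and saddle point problems.

The example in Remark~\ref{sharp} relies on an unfavourable choice among the
admissible solutions of the auxiliary problems. It leaves open whether the term
$2\td$ can be lowered when these solutions come from a specific inner method.

\end{document}
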